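# When Is the Order-Based Cost of an Assemble-to-Order System L♮-Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Song (2005) asserted that the base-stock cost of a first-come, first-served assemble-to-order (ATO) system is L♮-convex. Bolandnazar, Huh, McCormick and Murota refuted this, and reported violations at arbitrarily large stock levels. We ask whether the assertion becomes true at high *service* levels. For Poisson demand and a common deterministic lead time we give two answers. First, there is a service level above which the cost is L♮-convex for all cost coefficients if and only if the product structure is *locally laminar*. The level is explicit and does not depend on the lead time. Second, fix any product structure, demand rates and positive costs. If the backorder costs are multiplied by a large enough factor, again independent of the lead time, then the cost is L♮-convex on a box containing all its local minima. In that regime steepest descent is exact.

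**Key words:** assemble-to-order, base-stock policy, discrete convexity, total positivity, laminar family.

## 1 Introduction

We study the model of Lu and Song (2005) in the setting of Bolandnazar et al. (2015). There is a set $\mathcal I$ of $m$ items, each used by some order type. An order of type $K\subseteq\mathcal I$ needs one unit of each item in $K$. The types arrive as independent Poisson processes with rates $\lambda^K>0$. Item $i$ has base-stock level $s_i\in\mathbb Z_+$, all items have the same deterministic lead time $L>0$, and units are committed to orders first-come, first-served (FCFS).

Let $h_i\ge0$ and $b^K\ge 0$ be the holding and backorder cost rates. Put $h(K)=\sum_{i\in K}h_i$ and $\tilde b^K=b^K+h(K)$. With $B^K(s)$ the steady-state number of type-$K$ backorders, the objective is
$$C(s)=\sum_i h_is_i+\sum_K\tilde b^K\,\mathsf E B^K(s).\tag{1}$$
Item $i$ has demand rate $\lambda_i=\sum_{K\ni i}\lambda^K$. Its lead-time demand $N_i$ is Poisson with mean $\mu_i=\lambda_iL$, and its *stockout probability* is $\mathsf P(N_i\ge s_i)$. Changing $L$ has the same effect as scaling all demand rates.

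We call $C$ *L♮-convex on a box* $R\subseteq \mathbb Z^m_+$, possibly unbounded above, if
$$C(s')+C(s'')\ge C\Big(\Big\lceil \frac{s'+s''}2\Big\rceil\Big)+C\Big(\Big\lfloor \frac{s'+s''}2\Big\rfloor\Big)\qquad(s',s''\in R).\tag{2}$$
Write $\mathbf 1_X$ for the indicator vector of $X$, and put $\mathbf 1=\mathbf 1_{\mathcal I}$ and $e_i=\mathbf 1_{\{i\}}$. A *local minimum* is a point $s$ such that no nonnegative vector $s\pm\mathbf 1_X$ is cheaper. These are the points where steepest descent stops. Under (2), a local minimum in $R$ minimizes $C$ over $R$. Moreover, if $R\subseteq[0,U]^m$, a minimizer can be found with a number of evaluations polynomial in $m$ and $\log U$ (Murota 2003, Theorem 7.14 and Section 10.3).

Lu and Song proved that $C$ is submodular, and based their algorithm on the claim that it is L♮-convex. Bolandnazar et al. (2015, 2019) disproved that claim with two items. Their 2015 report gives pseudopolynomial algorithms instead, and shows that submodularity and coordinate-wise convexity alone permit no polynomial one. Citing Bolandnazar (2013), it also points out that two-item violations occur at arbitrarily large $s$.

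A large base-stock level, however, need not be large compared with demand. So we ask: *for which systems is $C$ L♮-convex where stockouts are infrequent?* For $0<\varepsilon<1$ define the box
$$R_\varepsilon=\{s:\ \mathsf P(N_j\ge s_j)\le\varepsilon\text{ for all }j\}.$$

Call the system *locally laminar* if, for each order type $K$, the sets $J\cap K$ (with $J$ ranging over the order types) are pairwise nested or disjoint. Equivalently, no three order types meet a set of three items $\{i,j,k\}$ in
$$\{i,j,k\},\qquad\{i,j\},\qquad\{i,k\}.\tag{3}$$
This holds if the order types themselves are laminar, if each has at most two items, or if any two share at most one item. Let $d$ be the largest order size. Let $\kappa\ge1$ be the largest ratio $\lambda_i/\lambda_j$ for items $i,j$ in a common order type.

**Theorem 1.1.** *Fix the order types and their rates.*

*(a) Suppose that the system is locally laminar, and that $0<\varepsilon\le1/e$ satisfies*
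$$\varepsilon\sqrt{\log(1/\varepsilon)}\le\frac1{8d\sqrt\kappa}.$$
*Then $C$ is L♮-convex on $R_\varepsilon$ for every $L$ and all nonnegative costs.*

*(b) Suppose that the system is not locally laminar. Then for every $L$ and every $\varepsilon\in(0,1)$ there are positive costs for which $C$ is not L♮-convex on $R_\varepsilon$.*

In particular, every fixed two-item system is L♮-convex once both stock levels are large. The two-item violations at arbitrarily large $s$ must therefore use demand parameters that change with $s$. For $d\ge2$ and $\kappa>64$, the threshold in (a) is best possible up to a factor $O(\sqrt{\log (d\kappa)})$ (Proposition 4.1).

The second result covers every product structure.

**Theorem 1.2.** *Fix arbitrary order types, rates and positive costs, and multiply all the $b^K$ by $\rho$. There is a $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $L>0$, $C$ is L♮-convex on an explicit finite box that contains all its local minima. Hence every local minimum is global. If $U$ is the largest level in the box, an optimum can be found with a number of evaluations of $C$ polynomial in $m$ and $\log U$.*

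The closest positive results known to us concern one-period models with optimized allocation. Doğru et al. (2017) prove L♮-convexity for chained bills of materials, and Zipkin (2016) obtains related properties for tree structures. They do not cover FCFS, where the counterexample of Bolandnazar et al. already has two nested order types.

Our proof of Theorem 1.1(a) shows that in a locally laminar system the *logarithm* of each order fill rate is L♮-concave at all stock levels. The tool is the preservation of log-supermodularity under summation (Ahlswede and Daykin 1978; Karlin and Rinott 1980). Its use for discrete midpoint inequalities is not new; see Halikias et al. (2021) and Speyer (2026).

Section 2 reduces (2) to an inequality between two probabilities. Section 3 proves Theorem 1.1(a), and Section 4 proves (b) and the near-sharpness of the threshold. Section 5 proves Theorem 1.2 and exhibits failures of steepest descent outside its range.

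## 2 A Criterion

Look back in time from the arrival of a type-$K$ order. Let $N_j(t)$ count the demands for item $j$ in the preceding $t$ time units, so that $N_j=N_j(L)$. Under FCFS, the order receives the unit of $j$ that was ordered $s_j$ demands earlier. Thus, for $0<t\le L$, it waits at most $L-t$ with probability
$$F^K_t(s)=\mathsf P\big(N_j(t)<s_j\text{ for all }j\in K\big).$$
In particular, $F_L^K$ is the order fill rate. Little's law gives the known formula (Song 2002)
$$\mathsf EB^K(s)=\lambda^K\int_0^L\big(1-F^K_t(s)\big)\,dt.\tag{4}$$

For $i\in K$, define on all integer vectors
$$D^{K,i}_t(s)=\mathsf P\big(N_i(t)=s_i,\ N_j(t)<s_j\text{ for all }j\in K\setminus\{i\}\big).$$
Then
$$\Delta_iC(s):=C(s+e_i)-C(s)=h_i-\sum_{K\ni i}\tilde b^K\lambda^K\int_0^LD^{K,i}_t(s)\,dt.\tag{5}$$

We use two elementary facts repeatedly. The first is
$$\lambda_j\int_0^L\mathsf P(N_j(t)=n)\,dt=\mathsf P(N_j>n).\tag{6}$$
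The second is that, given $N_i(t)=n$, the $n$ orders containing $i$ have i.i.d. types, independent of all other orders. The conditional law of the vector $N(t)$ is therefore stochastically increasing in $n$.

For the pair $s$, $s+\mathbf 1+e_i$, inequality (2) reads
$$\Delta_iC(s+\mathbf 1)\ge\Delta_iC(s).\tag{7}$$
Since $C$ is submodular, this is all that needs checking. We include the argument because our domains are boxes.

**Lemma 2.1.** *The function $C$ is L♮-convex on a box $R$ if*
$$D^{K,i}_t(s+\mathbf 1)\le D^{K,i}_t(s)\tag{8}$$
*for all $s\in R$, all order types $K$, all $i\in K$ and all $0<t\le L$.*

*Proof.* Take $s',s''\in R$ with $n=\max_j(s'_j-s''_j)\ge1$, and let $X$ be the set of maximizing indices. By Murota (2003, Theorem 7.7), (2) is equivalent to
$$C(s')+C(s'')\ge C(s'-\mathbf 1_X)+C(s''+\mathbf 1_X)$$
for all such pairs. With $g(x)=C(x+\mathbf 1_X)-C(x)$, this says $g(s'-\mathbf 1_X)\ge g(s'')$.

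By (5) and (8), inequality (7) holds on $R$. Telescoping gives $g(x+\mathbf 1)\ge g(x)$ whenever $x,x+\mathbf 1_X\in R$. By submodularity, $g$ is nonincreasing in the coordinates outside $X$.

Put $x^r=(s''+r\mathbf 1)\wedge(s'-\mathbf 1_X)$ for $0\le r<n$. Both $x^r$ and $x^r+\mathbf 1_X$ lie in $[s'\wedge s'',s']\subseteq R$. Also $x^0\le s''$ and $x^{r+1}\le x^r+\mathbf 1$, in each case with equality on $X$. Hence
$$g(s'')\le g(x^0)\le\dots\le g(x^{n-1})=g(s'-\mathbf 1_X).\qquad\square$$

## 3 Locally Laminar Systems

Throughout this section the system is locally laminar.

### 3.1 Concavity on a Logarithmic Scale

A function $\phi\ge0$ on $\mathbb Z^n$ is *log-supermodular* if $\phi(x)\phi(y)\le\phi(x\vee y)\phi(x\wedge y)$ for all $x,y$. Products of such functions are log-supermodular. So is the function obtained by summing out some of the variables (Karlin and Rinott 1980, Proposition 3.2).

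**Proposition 3.1.** *Let $G$ be $F^K_t$ or $D^{K,i}_t$. Then $(x_0,s)\mapsto G(s-x_0\mathbf 1)$ is log-supermodular; that is, $\log G$ is L♮-concave, with the value $-\infty$ allowed. In particular,*
$$G(s+\mathbf 1)\,G(a)\le G(s)\,G(a+\mathbf 1)\qquad\text{whenever }a\le s.\tag{9}$$

*Proof.* Let $\mathcal A$ consist of the nonempty sets $J\cap K$ and the singletons of $K$. This family is laminar, so it forms a tree under inclusion with root $K$. Let $A^+$ be the parent of $A$.

Let $Y_A$ count the orders in the window of length $t$ whose type meets $K$ exactly in $A$. The $Y_A$ are independent Poisson variables, some possibly of mean zero. Let $p_A$ be the mass function of $Y_A$.

Change variables to $x_A=x_0+\sum_{A'\supseteq A}Y_{A'}$, so that $x_{\{j\}}=x_0+N_j(t)$. With the convention $x_{K^+}=x_0$, we get
$$G(s-x_0\mathbf 1)=\sum_{(x_A)\in\mathbb Z^{\mathcal A}}\ \prod_{A\in\mathcal A}p_A(x_A-x_{A^+})\prod_{j\in K}g_j(s_j-x_{\{j\}}).$$
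Here $g_j$ is the indicator of the positive integers, except that $g_i$ is the indicator of $\{0\}$ when $G=D_t^{K,i}$.

Each factor is a log-concave sequence with interval support, evaluated at the difference of two variables. Such a factor is log-supermodular, and so the sum is too. Applying this to $(0,s+\mathbf 1)$ and $(1,a+\mathbf 1)$ gives (9). $\square$

As a result, one inequality for each pair $(K,i)$ certifies convexity on a whole orthant.

**Proposition 3.2.** *Let $l\in\mathbb Z_+^m$. Suppose that for each $K$ and $i\in K$ there is an $a\le l$ with $D^{K,i}_L(a+\mathbf 1)<D^{K,i}_L(a)$. Then $C$ is L♮-convex on $\{s\ge l\}$ for all nonnegative costs.*

*Proof.* Drop the superscripts, and suppose that $D_t(s+\mathbf 1)>D_t(s)$ for some $s\ge l$ and $t\le L$. By (9), $D_t(x+\mathbf 1)\ge D_t(x)$ for every $x\le s$.

The increment $N'=N(L)-N(t)$ is nonnegative and independent of $N(t)$. So for every $a\le s$,
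$$D_L(a+\mathbf 1)=\mathsf E D_t(a-N'+\mathbf 1)\ge\mathsf ED_t(a-N')=D_L(a).$$
This contradicts the hypothesis. Thus (8) holds, and Lemma 2.1 applies. $\square$

### 3.2 An Explicit Service Level

The hypothesis of Proposition 3.2 can be verified from single-item probabilities.

**Proposition 3.3.** *The hypothesis of Proposition 3.2 holds if $l_j\ge\lfloor\mu_j\rfloor$ for all $j$ and, for all $K$ and $i\in K$,*
$$\sum_{j\in K}\mathsf P(N_j=l_j)<\mathsf P(N_i=\lfloor\mu_i\rfloor)\Big(1-2\sum_{j\in K\setminus\{i\}}\mathsf P(N_j\ge l_j)\Big).\tag{10}$$

*Proof.* Put $n=\lfloor\mu_i\rfloor$. Let $H$ be the event that $N_j<l_j$ for all $j\in K\setminus\{i\}$. Let $H^+$ be the same event with weak inequalities.

Suppose that $D^{K,i}_L(a)\le D^{K,i}_L(a+\mathbf 1)$ for all $a\le l$. Sum this over $a_i=n,\dots,l_i-1$, keeping $a_j=l_j$ for $j\neq i$. The result is
$$\mathsf P(n\le N_i<l_i,\ H)\le\mathsf P(n<N_i\le l_i,\ H^+).$$
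Therefore
$$\mathsf P(N_i=n,\ H)\le\mathsf P(N_i=l_i)+\mathsf P(H^+\setminus H)\le\sum_{j\in K}\mathsf P(N_j=l_j).$$

On the other hand, $\mathsf P(N_i\ge n)\ge1/2$, because a Poisson variable of integer mean $n$ has median $n$. Stochastic monotonicity gives
$$\mathsf P(H^c\mid N_i=n)\le\mathsf P(H^c\mid N_i\ge n)\le2\,\mathsf P(H^c).$$
So $\mathsf P(N_i=n,\ H)$ is at least the right side of (10), a contradiction. $\square$

As an example, take the W-system with order types $\{1,2\}$ and $\{1,3\}$, each with mean lead-time demand 50. For $l=(115,61,61)$, the left side of (10) is below $0.030$ and the right side is always above $0.033$. All three stockout probabilities at $l$ lie between $0.07$ and $0.08$. So in this system $C$ is L♮-convex on the region where every item fill rate is at least 93%.

*Proof of Theorem 1.1(a).* Write $R_\varepsilon=\{s\ge l\}$ and $\nu_j=\max(1,\mu_j)$. Since $\varepsilon<1/2$, we have $l_j>\lfloor\mu_j\rfloor$, and so $l_j\ge\nu_j$. Fix $j$, and put $q=\mathsf P(N_j\ge l_j)$ and $\ell=\log(1/q)$. We claim that
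$$\mathsf P(N_j=l_j)\le2q\sqrt{\ell/\nu_j}.\tag{11}$$

This is trivial if $\nu_j\le4\ell$. Otherwise $\nu_j=\mu_j>4\ell$. Let $y=\mathsf E(N_j-\mu_j\mid N_j\ge l_j)$. The recursion $n\,\mathsf P(N_j=n)=\mu_j\mathsf P(N_j=n-1)$ gives $qy=l_j\mathsf P(N_j=l_j)$. With $\theta=\sqrt{\ell/\mu_j}<1$, Jensen's inequality gives
$$e^{\theta y}\le q^{-1}\mathsf Ee^{\theta(N_j-\mu_j)}=\exp\big(\ell+\mu_j(e^\theta-1-\theta)\big)\le\exp(\ell+\mu_j\theta^2)=e^{2\ell}.$$
Thus $y\le2\sqrt{\mu_j\ell}$, and (11) follows from $l_j\geq\mu_j$.

The function $q\sqrt{\log(1/q)}$ increases on $(0,1/e]$, and $\nu_i\le\kappa\nu_j$ for $i,j\in K$. So by (11) and the choice of $\varepsilon$, the left side of (10) is at most $1/(4\sqrt{\nu_i})$.

Next, $\mathsf P(N_i=\lfloor\mu_i\rfloor)\ge1/(e\sqrt{\nu_i})$. This is clear for $\mu_i\le1$. For $n\ge1$, the function $\mu^{n+1/2}e^{-\mu}/n!$ is log-concave on $[n,n+1]$. It is at least $1/e$ at both endpoints, by the bound $r!\le e\,r^{r+1/2}e^{-r}$, and hence on the whole interval.

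Finally $\varepsilon\le1/(8d)$, so the right side of (10) is at least $3/(4e\sqrt{\nu_i})>1/(4\sqrt{\nu_i})$. Propositions 3.3 and 3.2 finish the proof. $\square$

## 4 Two Counterexamples

In both constructions we find $K$, $i\in K$ and $s\in R_\varepsilon$ such that
$$\int_0^LD^{K,i}_t(s+\mathbf 1)\,dt>\int_0^LD^{K,i}_t(s)\,dt.\tag{12}$$
By (5), inequality (7) then fails when $b^K$ is large and all other costs equal 1.

### 4.1 Systems That Are Not Locally Laminar

*Proof of Theorem 1.1(b).* Take items $i,j,k$ as in (3), with $K\supseteq\{i,j,k\}$. We may ignore the other items of $K$. Indeed, by dominated convergence, a strict inequality (12) persists when they are given large enough finite levels.

Among the orders containing $i$, let $p_0$ be the fraction containing neither $j$ nor $k$. Let $p_j$ be the fraction containing $j$ but not $k$, and $p_k$ the fraction containing $k$ but not $j$. By (3), $p_j,p_k>0$. Set $s_j=s_k=r$ and $s_i=n$, where $r$ is as large as we please.

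If $p_0=0$, take $n=2r-1$. Since $N_i(t)\le N_j(t)+N_k(t)$, we have $D_t^{K,i}(s)=0$. But $D_t^{K,i}(s+\mathbf 1)>0$, because the window may contain exactly $r$ orders of each of the last two kinds and no others.

If $p_0>0$, fix $r$ and let $n\to\infty$. In the event defining $D^{K,i}_t(s)$, at most $2r-2$ of the $n$ orders contain $j$ or $k$. So
$$D^{K,i}_t(s)\le\mathsf P(N_i(t)=n)\binom n{2r-2}p_0^{\,n-2r+2}.$$
With $\Lambda$ the total order rate, we also have
$$D^{K,i}_t(s+\mathbf 1)\ge\mathsf P(N_i(t)=n+1)\,e^{-\Lambda L}\frac{(n+1)!}{r!\,r!\,(n+1-2r)!}\,p_j^rp_k^rp_0^{\,n+1-2r}.$$
By (6), the ratio of the two sides of (12) is at least a positive constant times
$$n^2\,\frac{\mathsf P(N_i>n+1)}{\mathsf P(N_i>n)}\sim\mu_in.$$
Hence (12) holds for all large $n$. $\square$

### 4.2 The Threshold Cannot Be Raised Much

**Proposition 4.1.** *For any $d\ge2$ and $\kappa>64$, there is a locally laminar system with these parameters for which the conclusion of Theorem 1.1(a) fails with $\varepsilon=4/((d-1)\sqrt\kappa)$.*

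*Proof.* Use the order types $K=\{1,\dots,d\}$ and all singletons, with $\lambda_1=\kappa$ and $\lambda_j=1$ for $j>1$. It suffices to prove (12) with $i=1$ and $\lambda^K=0$, at a point whose stockout probabilities are below $\varepsilon$. By continuity we may then make $\lambda^K$ slightly positive while keeping the item rates fixed. With $\lambda^K=0$ the item demands are independent.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We have $\varepsilon<1/2$ and $(1-\varepsilon)^{d-2}>1/2$. So we can choose $z>0$ with $\bar\Phi(z)<\varepsilon$ and
$$(d-1)\,\bar\Phi(z)\,\Phi(z)^{d-2}>2/\sqrt\kappa.\tag{13}$$
Put $s_j=\lceil\mu_j+z\sqrt{\mu_j}\rceil$ and let $L\to\infty$. Eventually $s\in R_\varepsilon$.

Let $\pi(t)=\mathsf P(N_1(t)=s_1+1)$. Then $\pi'(t)=\kappa\big(\mathsf P(N_1(t)=s_1)-\pi(t)\big)\ge0$ on $[0,L]$. Therefore $\kappa$ times the difference of the two sides of (12) is at least
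$$\kappa(d-1)\int_0^L\pi(t)\,\mathsf P(N_2(t)=s_2)\,\mathsf P(N_2(t)<s_2)^{d-2}\,dt-\pi(L).$$
Multiply by $\sqrt L$ and substitute $t=L-u\sqrt{L/\kappa}$. By the local limit theorem and Fatou's lemma, the lower limit is at least
$$(d-1)\Phi(z)^{d-2}\int_0^\infty\varphi(z+u)\,\varphi(z+u/\sqrt\kappa)\,du-\frac{\varphi(z)}{\sqrt\kappa}.$$
The integrand is at least $\varphi(z+u)^2\ge\varphi(z)\varphi(z+2u)$, so the integral is at least $\varphi(z)\bar\Phi(z)/2$. By (13) the whole expression is positive. $\square$

## 5 The Steepest Descent Algorithm

From now on all costs are positive, so $C$ has a global minimum.

### 5.1 Locating the Local Minima

Let $\Lambda^K$ be the total rate of the order types that meet $K$. Define
$$\alpha_j=\min_{K\ni j}\frac{h(K)\,\Lambda^K}{\tilde b^K\lambda^K},\qquad\beta_j=\frac{h_j}{\max_{K\ni j}\tilde b^K}.$$

**Lemma 5.1.** *In any system, every local minimum lies in the finite box*
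$$R^*=\{s\in\mathbb Z^m_+:\ \mathsf P(N_j>s_j)\le\alpha_j\text{ and }\mathsf P(N_j\ge s_j)\ge\beta_j\text{ for all }j\}.$$

*Proof.* Let $s$ be a local minimum and let $j\in K$. Put $Z(t)=\max_{k\in K}(N_k(t)-s_k)$. This process starts at or below 0. It increases by unit jumps, which occur only at orders that meet $K$. Counting jumps from 0 to 1 gives
$$\mathsf P(N_j>s_j)\le\mathsf P(Z(L)\ge1)\le\Lambda^K\int_0^L\mathsf P(Z(t)=0)\,dt.$$
Now $\mathsf P(Z(t)=0)=F^K_t(s+\mathbf 1_K)-F^K_t(s)$, and every $\mathsf EB^J$ is nonincreasing. So (4) and $C(s+\mathbf 1_K)\ge C(s)$ bound the integral by $h(K)/(\tilde b^K\lambda^K)$. This proves the first inequality.

The second is trivial if $s_j=0$. Otherwise $\Delta_jC(s-e_j)\le0$, and (5) and (6) give $h_j\le\mathsf P(N_j\ge s_j)\max_{K\ni j}\tilde b^K$. $\square$

**Corollary 5.2.** *Let the system be locally laminar, and let $l$ satisfy the hypothesis of Proposition 3.2. If $\alpha_j<\mathsf P(N_j\ge l_j)$ for all $j$, then every local minimum is global. In particular, for fixed rates and $L$, this holds whenever $\min_K b^K/h(K)$ is large enough.*

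*Proof.* The condition gives $R^*\subseteq\{s\ge l\}$, and $C$ is L♮-convex there. A suitable $l$ always exists, by the proof of Theorem 1.1(a). $\square$

In the W-system of Section 3.2, it is enough that $b^K\ge28\,h(K)$ for both order types.

### 5.2 Arbitrary Product Structures

*Proof of Theorem 1.2.* By Lemma 5.1, it suffices to show that $C$ is L♮-convex on $R^*=[l,u]$. There are constants $c_1,c_2>0$, independent of $L$ and of $\rho\ge1$, such that
$$\mathsf P(N_j>s_j)\le c_1/\rho,\qquad\mathsf P(N_j\ge s_j)\ge c_2/\rho\qquad(s\in R^*).\tag{14}$$
Suppose that convexity fails along a sequence of pairs $(\rho,L)$ with $\rho\to\infty$. Passing to a subsequence, assume that $(\log\rho)/L\to\gamma\in[0,\infty]$.

**Case 1: $\gamma=\infty$.** Put $n=l_j+1$. If $n\le c\mu_j$ along a subsequence, for a constant $c\ge1$, then
$$\mathsf P(N_j=n)\ge e^{-\mu_j}(\mu_j/n)^n\ge e^{-\mu_j(1+c\log c)}=\rho^{-o(1)}.$$
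This contradicts (14), so $\mu_j/n\to0$. Consequently
$$\mathsf P(N_j\ge n+1)\le\frac{\mu_j}{n+1}\,\mathsf P(N_j\ge n)=o(1/\rho).$$
By (14), eventually $u_j\le l_j+1$ for all $j$. On such a box (2) is just submodularity, a contradiction.

**Case 2: $\gamma<\infty$.** Now $L\to\infty$. By Lemma 2.1, each term of the sequence violates (8) for some $s\in R^*$, $K$, $i$ and $t$. We may take $K$ and $i$ to be fixed. We will show that conditioning on $N_i(t)=s_i$ leaves shortages of the other items unlikely, and that this forces (8).

*Step 1: the safety stocks.* Let $y_j=s_j-\mu_j$ and $\psi(x)=(1+x)\log(1+x)-x$ for $x\geq0$. We use the standard moderate and large deviation estimate for a Poisson variable $N$ of mean $\mu\to\infty$:
$$-\log\mathsf P(N\ge\mu+y)\sim\mu\,\psi(y/\mu)\qquad\text{if }y/\sqrt\mu\to\infty\text{ and }y=O(\mu).$$
Let $y_j^0$ solve $\mu_j\psi(y^0_j/\mu_j)=\log\rho$. Then $y_j^0$ has order $\sqrt{L\log\rho}$.

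Fix $0<\delta<1$. Since $\psi$ is convex and $\psi(0)=0$, the tail probability at $y=(1+\delta)y_j^0$ is at most $\rho^{-1-\delta+o(1)}$. At $y=(1-\delta)y_j^0$ it is at least $\rho^{-1+\delta+o(1)}$. So (14) gives $y_j\sim y_j^0$, and
$$\frac{y_j}{y_i}\to\theta_j:=\frac{\lambda_j\,\psi^{-1}(\gamma/\lambda_j)}{\lambda_i\,\psi^{-1}(\gamma/\lambda_i)},$$
where $\theta_j=\sqrt{\lambda_j/\lambda_i}$ if $\gamma=0$. The function $\psi^{-1}$ is strictly increasing and strictly concave, and vanishes at 0. Hence $\theta_j$ lies strictly between 1 and $\lambda_j/\lambda_i$ when these differ, and $\theta_j=1$ otherwise.

*Step 2: shared demand.* Suppose that $j\in K\setminus\{i\}$ belongs to exactly the same order types as $i$, so that $N_j(t)=N_i(t)$. If $s_j\le s_i$, both sides of (8) vanish, which is not a violation. If $s_j>s_i$, the condition on $j$ is redundant on both sides. We may therefore discard such items, and let $j$ range over the rest of $K\setminus\{i\}$.

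Let $p_j$ be the fraction of the orders containing $i$ that also contain $j$. Then $p_j\le\min(1,\lambda_j/\lambda_i)$. Also $p_j<1$ when $\lambda_j=\lambda_i$, since $j$ was not discarded. Thus in all cases
$$p_j<\theta_j.$$
So $g_j:=y_j-p_jy_i$ is eventually positive and has the same order as $y_i$.

*Step 3: conditional shortages.* Write $\mathsf P'$ for probability given $N_i(t)=s_i$. Under $\mathsf P'$, the variable $N_j(t)$ is the sum of a binomial $(s_i,p_j)$ variable and an independent Poisson variable of mean $(\lambda_j-p_j\lambda_i)t$. Its mean is at most $\mu_j+p_jy_i=s_j-g_j$, and its variance is $O(L)$. Chebyshev's inequality gives
$$\mathsf P'\big(N_j(t)\ge s_j-g_j/2\big)=O(L/y_i^2)=o(1).$$

A sum of independent Bernoulli variables is unimodal, with mode within 1 of its mean (Darroch 1964). By taking limits, the mass function of $N_j(t)$ under $\mathsf P'$ is nonincreasing beyond its mean plus 1. There are at least $g_j/2$ integers in $[s_j-g_j/2,s_j]$. Therefore
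$$\mathsf P'(N_j(t)=s_j)=O(L/y_i^3).$$

*Step 4: the comparison.* By stochastic monotonicity in $N_i(t)$ and Step 3,
$$\frac{D^{K,i}_t(s+\mathbf 1)}{D^{K,i}_t(s)}\le\frac{\lambda_it}{s_i+1}\cdot\frac{\mathsf P'(N_j(t)\le s_j\text{ for all }j)}{\mathsf P'(N_j(t)<s_j\text{ for all }j)}\le\frac{1+O(L/y_i^3)}{1+y_i/\mu_i}.$$
The ratio of $y_i/\mu_i$ to $L/y_i^3$ has order $(\log\rho)^2$, which tends to infinity. So the last expression is eventually below 1. This contradicts the violation of (8). $\square$

### 5.3 Two Failures of Steepest Descent

No single backorder-to-holding cost ratio works for all systems, even locally laminar ones. Take items $0,1,\dots,n$ with $n\ge3$, and order types $\{0,j\}$ of rate 1 for $j=1,\dots,n$. Let every $h_i=1$ and every $b^K=n-2$. By (4), for nonempty $X$,
$$C(\mathbf 1_X)-C(\mathbf 0)=|X|-(1-e^{-nL})\,\#\{K:K\subseteq X\}>0.$$
So $\mathbf 0$ is a local minimum, with $C(\mathbf 0)=n^2L$. On the other hand, (4) and a union bound give $\mathsf EB^K(s)\le\sum_{j\in K}\mathsf E(N_j-s_j)^+$. Hence the levels $s_j=\lceil\mu_j\rceil$ cost $2nL+O(\sqrt L)$ as $L\to\infty$. The error of steepest descent started at $\mathbf 0$ thus grows linearly in $L$.

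Next, the last assertion of Corollary 5.2 fails for the structure (3) itself. This is why $\rho_0$ in Theorem 1.2 must be allowed to depend on the relative costs.

**Proposition 5.3.** *Take the order types $K=\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$, with unit rates and $L=1$. There are positive costs with $\min_J b^J/h(J)$ arbitrarily large for which $C$ has a local minimum that is not global.*

*Proof.* Let $r$ be large. Give $K$ the weight $\tilde b^K=1$, and give the other two types the weight $\tilde b^J=10^{-r}$. Put $f=\sum_J\tilde b^J\mathsf EB^J$ and $x=(2r-1,r,r)$. Let $h_1,h_2,h_3$ be the successive decreases of $f$ along the chain
$$x,\quad x+e_1,\quad x+e_1+e_2,\quad x+\mathbf 1.$$
They are positive by (4).

Write $I(n)=\mathsf P(N_1>n)/3$, so that $I(n+1)/I(n)\sim3/n$. Since $D^{K,1}_t(x)=0$, formulas (4) and (6) give
$$h_1\le2\cdot10^{-r}I(2r-1),\qquad h_2,h_3\le\mathsf P(N_2>r).$$
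Thus $h(K)=O(\mathsf P(N_2>r))$, which is both $o(10^{-r})$ and $o(\mathsf P(N_2\ge r))$. In particular, the costs $b^J=\tilde b^J-h(J)$ are positive and $b^J/h(J)\to\infty$.

The function $C$ is constant on the chain. Submodularity therefore gives $C(x+\mathbf 1_X)\ge C(x)$ for all $X$.

For a downward move with $2\in X$, consider the windows that contain no order of type $\{1,3\}$. They show that
$$f(x-\mathbf 1_X)-f(x)\ge f(x-e_2)-f(x)\ge\frac{\mathsf P(N_2\ge r)}{2e}>h(K).$$
The case $3\in X$ is symmetric. For $X=\{1\}$, consider the windows consisting of $r-1$ orders of each two-item type. They give $f(x-e_1)-f(x)\ge9^{-r}I(2r-2)>h_1$. So $x$ is a local minimum.

Finally, the windows consisting of $r$ orders of each two-item type give
$$f(x+\mathbf 1)-f(x+\mathbf 1+e_1)\ge9^{-r}I(2r)>h_1.$$
Hence $C(x+\mathbf 1+e_1)<C(x+\mathbf 1)=C(x)$. $\square$

## 6 Discussion

Theorem 1.1 separates two causes of nonconvexity. The two-item counterexample of Bolandnazar et al. comes from frequent stockouts, and it disappears above an explicit service level. Configuration (3) produces violations at every service level, and it is the only structure that does. By Theorem 1.2, even those violations stay outside the box of local minima once the backorder costs are scaled up enough.

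Three limitations remain. The constant $\rho_0$ comes from a compactness argument and is not explicit. The bounds in Theorem 1.1(a) and Proposition 4.1 differ by the square root of a logarithm. Finally, all the proofs use a common deterministic lead time through (4), so we make no claim for the random, item-dependent lead times that Lu and Song also allow.
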